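# FERMAT'S EQUATION FOR TOEPLITZ AND LITTLE HANKEL OPERATORS ON THE BERGMAN SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** For every $n\ge2$ we solve $T_f^n+T_g^n=T_h^n$ on the Bergman space for bounded harmonic symbols that are Hölder continuous on some common boundary arc. The symbols must be all analytic, all co-analytic, or proportional. For polynomial symbols and $n\ge3$, all solutions of degree at most one in $\bar z$ are proportional, while degree two admits pairwise noncommuting solutions. For little Hankel operators with bounded symbols, nonproportional solutions exist for every $n\ge3$ but not for $n=2$.

2020 *Mathematics Subject Classification.* Primary: 47B35; Secondary: 47A62, 30H20.

*Key words and phrases.* Fermat's equation, Toeplitz operator, harmonic symbol, little Hankel operator, Bergman space.

## 1. Introduction

By the theorem of Wiles [16], the equation $x^n+y^n=z^n$ has no solution in nonzero integers when $n\ge3$. In other rings the answer can change, and the equation has been studied for polynomials, holomorphic functions and matrices. Jena, Padhy and Das [11] took it up for operators on the Bergman space. Their basic construction starts from bounded analytic functions with $\phi^n+\psi^n=\chi^n$ and conjugates the three commuting Toeplitz operators by a fixed operator.

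We ask the converse question. *Does every Fermat triple of Toeplitz operators come from a Fermat triple of functions, or can noncommutativity create new solutions?*

Let $dA$ be normalized area measure on the unit disk $\mathbb D$, and let $P$ be the orthogonal projection of $L^2(\mathbb D,dA)$ onto the Bergman space $A^2(\mathbb D)$. For $\phi\in L^\infty(\mathbb D)$, the Toeplitz and little Hankel operators on $A^2(\mathbb D)$ are
$$T_\phi u=P(\phi u),\qquad S_\phi u=P\mathcal J(\phi u),\qquad\text{where }\mathcal Ju(z)=u(\bar z).$$
We write $h^\infty$ for the bounded harmonic functions, $H^2$ for the Hardy space, $P_+$ for the Riesz projection on the unit circle $\mathbb T$, and $P_-=1-P_+$. Arcs are open and nonempty. Three functions or operators are *proportional* if they are constant multiples of a single one.

### 1.1. Preliminaries

The commutative model for our results goes back to Liouville.

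**Theorem 1.1.** [12, Ch. IV] *If $n\ge3$ and $x,y,w\in\mathbb C[z]$ satisfy $x^n+y^n=w^n$, then they are proportional.*

Ishizaki, Korhonen, Li and Tohge [10] proved an analogue for factorial powers of polynomials, under a coprimality hypothesis.

For symbols in $h^\infty$, Ahern and Čučković [1] solved the zero product problem for two Toeplitz operators. Choe, Koo and Lee [6] determined when a finite sum of such double products vanishes. Their criterion applies to the exponent $n=2$ with no boundary hypothesis. Longer single products have been treated under boundary regularity, first by Choe and Koo [5] for a limited number of factors and recently by Wang and Zhao.

**Theorem 1.2.** [15] *If $u_1,\dots,u_k$ are harmonic on $\mathbb D$ and continuous on $\overline{\mathbb D}$, and $T_{u_1}\cdots T_{u_k}=0$, then some $u_j$ is zero.*

For $n\ge3$, Fermat's equation involves cancellation between long products, which these results do not address. Our main step shows that if the symbols are nowhere smooth, then their boundary identities are preserved by a nonzero derivation. We shall use the following theorem of Pommerenke.

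**Theorem 1.3.** [13] *If $G\in BMOA$, then $u\mapsto\int_0^z uG'\,dt$ is bounded on $H^2$.*

Three other ideas are borrowed. The expansion in Section 2.2 is an elementary form of the Toeplitz symbol calculus [4]; see also [14]. The estimates in Section 2.3 use Dyn'kin's pseudoanalytic extension [8], and the bootstrap there is in the spirit of Bony's paralinearization [3].

Section 2 treats harmonic symbols that are Hölder continuous on an arc. Section 3 treats polynomial symbols, and Section 4 treats little Hankel operators.

## 2. Toeplitz operator with harmonic symbol

**Theorem 2.1.** *Let $n\ge2$ and $f,g,h\in h^\infty$. Suppose that their boundary values are Hölder continuous, of some positive order, on a common arc. Then*
$$T_f^n+T_g^n=T_h^n$$
*if and only if $f^n+g^n=h^n$ on $\mathbb D$ and the three symbols are all analytic, all co-analytic, or proportional.*

Nonproportional analytic solutions exist for every $n$, for example $1$, $z/2$, $(1+z^n/2^n)^{1/n}$.

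Put $F=(f_1,f_2,f_3)=(f,g,e^{i\pi/n}h)$ and $T_j=T_{f_j}$. The equation becomes
$$T_1^n+T_2^n+T_3^n=0.\tag{1}$$
Write $F=p+q$ with $p=P_+F$ and $q=P_-F$. Taking adjoints in (1) replaces $F$ by $\bar F$ and exchanges the roles of $p$ and $q$.

Let $\theta=z\,d/dz$, which equals $-i\,d/dt$ on $\mathbb T$. Write $\dot u=\theta u$ and $R=\theta+1$. On holomorphic functions $R^{-1}u=z^{-1}\int_0^zu$. Direct integration gives
$$T_jz^m=\sum_{k\ge0}\hat f_j(k-m)\,\frac{\min(k,m)+1}{m+1}\,z^k.\tag{2}$$
Hence
$$T_ju=p_ju+RP_+(q_jR^{-1}u),\qquad u\in H^2.\tag{3}$$

### 2.1. Two general lemmas

**Lemma 2.2.** *For $f\in h^\infty$, the operators $T_f$ and $\widetilde T_f=R^{-1}T_fR$ are bounded on $H^2$. For each $k\ge0$, both $\bar z^mT_f^kz^m$ and $\bar z^m\widetilde T_f^{\,k}z^m$ tend to $f^k$ in $L^2(\mathbb T)$ as $m\to\infty$.*

*Proof.* Put $G=\overline{P_-f}\in BMOA$. By (2), the operator $u\mapsto P_+(fu)-T_fu$ is the $H^2$-adjoint of
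$$u\mapsto z^{-1}\int_0^z t\,u(t)G'(t)\,dt.$$
So $T_f$ is bounded on $H^2$ by Theorem 1.3. Again by (2), $\widetilde T_f$ is the $H^2$-adjoint of $T_{\bar f}$.

Let $T$ be either operator. The maps $u\mapsto\bar z^mTP_+(z^mu)$ are uniformly bounded on $L^2(\mathbb T)$. By (2) and dominated convergence, their values at $z^l$ tend to $fz^l$. Thus they converge strongly to multiplication by $f$, and their $k$th powers converge strongly to multiplication by $f^k$. ∎

In particular, (1) implies $\sum_jf_j^n=0$ almost everywhere on $\mathbb T$. Also, a nilpotent Toeplitz operator with symbol in $h^\infty$ is zero.

We write $u\parallel c$ when the vector $u$ is a scalar multiple of $c$.

**Lemma 2.3.** *Let $c_1,c_2,c_3$ be nonzero numbers with $\sum c_j^n=0$. Let $u,v$ be triples in a complex algebra with $\sum c_j^{n-1}u_j=\sum c_j^{n-1}v_j=0$. Then*
$$\sum_jc_j^{n-2}u_jv_j=-\frac{c_1^nc_3^n}{c_2^n}\Big(\frac{u_1}{c_1}-\frac{u_3}{c_3}\Big)\Big(\frac{v_1}{c_1}-\frac{v_3}{c_3}\Big).$$
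*If $u_1/c_1=u_3/c_3$, then all $u_j/c_j$ are equal. In particular, for scalar triples the sum vanishes only if $u\parallel c$ or $v\parallel c$.*

*Proof.* Replacing $u_j$ by $u_j-c_ju_3/c_3$, and likewise $v_j$, changes neither the hypotheses nor either side. So assume $u_3=v_3=0$. Then $u_2/c_2=-(c_1/c_2)^nu_1/c_1$, and similarly for $v$. Substitution gives all the assertions. ∎

We shall often apply this lemma at each point of an arc. Since one of two closed sets covering an arc contains a subarc, one of the two alternatives then holds throughout a subarc.

### 2.2. Smooth symbols

Fix an arc $J$. Consider formal power series in a central variable $\varepsilon$ whose coefficients are smooth differential operators on $J$. Put
$$K=\varepsilon(1+\varepsilon\theta)^{-1}=\varepsilon-\varepsilon^2\theta+\varepsilon^3\theta^2-\cdots.$$
For $\phi\in C_c^\infty(J)$ write $[\phi]=P_+(z^m\phi)$. We say that a bounded operator $T$ on $H^2$ has the *expansion* $\sum\varepsilon^kL_k$ on $J$ if, for all $\phi$ and $N$,
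$$T[\phi]=\sum_{k<N}\varepsilon^k[L_k\phi]+O(\varepsilon^N)\quad\text{in }H^2,\qquad \varepsilon=\frac1{m+1}\to0.$$
Expansions respect sums and products. They are unique because $\|[\phi]\|_{H^2}\to\|\phi\|_{L^2}$.

**Lemma 2.4.** *If $p_j$ and $q_j$ are $C^\infty$ on $J$, then $T_j$ has the expansion $f_j+\dot q_jK$ on $J$.*

*Proof.* Drop the index $j$. Put
$$\psi=\sum_{k<N}(-1)^k\varepsilon^{k+1}\theta^k\phi,\qquad \eta=(\varepsilon^{-1}+\theta)\psi=\phi-(-\varepsilon\theta)^N\phi.$$
Then $R[\psi]=[\eta]$. Since $P_+(qP_-(z^m\psi))=0$, formula (3) gives
$$T[\eta]=p[\eta]+R[q\psi]=p[\eta]+[q\eta+\dot q\psi].$$
Moreover $p[\eta]-[p\eta]=-P_+(pP_-(z^m\eta))$, and $\|P_-(z^m\eta)\|_\infty$ decays faster than any power of $\varepsilon$. Hence $T[\phi]=[f\phi+\dot q\psi]+O(\varepsilon^N)$. ∎

**Lemma 2.5.** *Let $F,a,b:J\to\mathbb C^3$ be any smooth maps with $a+b=\dot F$. The equations*
$$\sum_j(f_j+b_jK)^n=0,\qquad\sum_j(f_j-Ka_j)^n=0,\qquad\sum_j(f_j+a_jK)^n=0\tag{4}$$
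*are equivalent. If they hold, then on some subarc either $a=0$, or $b=0$, or $F,a,b$ take values in one fixed complex line through the origin.*

*Proof.* From $fK-Kf=K\dot fK$ we get $K(f_j+b_jK)=(f_j-Ka_j)K$. As $K$ is not a zero divisor, the first two equations are equivalent. The anti-automorphism that fixes functions and changes the signs of $\theta$ and $\varepsilon$ sends $K$ to $-K$. It exchanges the last two equations. Thus $a$ and $b$ play symmetric roles.

Assume that neither $a$ nor $b$ vanishes on a subarc. Shrink $J$ so that each $f_j$ and each $b_j$ is identically zero or nowhere zero. We have
$$(f_j+b_jK)^n1=f_j^n+n\varepsilon f_j^{n-1}b_j-\binom n2\varepsilon^2f_j^{n-2}a_jb_j+O(\varepsilon^3).$$
Summing over $j$, and differentiating the first resulting identity, gives
$$\sum f_j^n=\sum f_j^{n-1}b_j=\sum f_j^{n-1}a_j=\sum f_j^{n-2}a_jb_j=0.\tag{5}$$

Suppose first that exactly one $f_j$ is zero, say $f_3$. By (5), $f_2=\omega f_1$ and $b_2=\omega b_1$ for a constant $\omega$ with $\omega^n=-1$. Then $(b_3K)^n=0$, so $b_3=0$, and we are done.

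If $F=0$, the coefficient of $\varepsilon^n$ gives $\sum b_j^n=0$. If in addition some $b_j$ is zero, the other two have a constant ratio, and we are again done.

Two cases remain. In each, we write $f_j+b_jK=r_jL$ with $r_j$ nowhere zero and $\sum r_j^n=0$.

(A) No $f_j$ vanishes. By (5), Lemma 2.3 and symmetry, we may assume on a subarc that $b=\beta F$ with $\beta$ nowhere zero. Take $r=F$ and $L=1+\beta K$.

(B) $F=0$ and no $b_j$ vanishes. Take $r=b$ and $L=K$.

Put $\rho_j=\dot r_j/r_j$ and $Q=\sum r_j^n\rho_j^2$. Differentiating $\sum r_j^n=0$ twice gives
$$\sum r_j^n\rho_j=0,\qquad\sum r_j^n\dot\rho_j=-nQ.\tag{6}$$
Now $(r_jL)^n=r_j^nL_{j,n-1}\cdots L_{j,0}$, where $L_{j,k}=r_j^{-k}Lr_j^k$ arises from $L$ by replacing $\theta$ with $\theta+k\rho_j$.

In case (A), the coefficient of $\varepsilon^3$ in $L_{j,n-1}\cdots L_{j,0}1$ is
$$\beta\sum_{k=0}^{n-1}(k\dot\rho_j+k^2\rho_j^2)+C_0+C_1\rho_j,$$
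where the functions $C_0,C_1$ do not depend on $j$. Multiply by $r_j^n$, sum over $j$ and use (6). This gives $\beta Q\sum_{k<n}k(k-n)=0$.

In case (B), the coefficient of $\varepsilon^{n+2}$ is
$$\sum_{0\le l\le k<n}(l\dot\rho_j+kl\rho_j^2),$$
and the same step gives $Q\sum_{0\le l\le k<n}l(k-n)=0$.

Both numerical sums are negative for $n\ge2$. Hence $Q=0$, and Lemma 2.3 with $c=r$ and $u=v=\dot r$ gives $\dot r\parallel r$. So $r$ takes values in a fixed line, and so do $F$, $b$ and $a=\dot F-b$. ∎

### 2.3. Hölder symbols

Let $\delta(z)=1-|z|$. For noninteger $s>0$, let $\Lambda^s(J)$ be the algebra of holomorphic functions $x$ on $\mathbb D$ such that, for all $k\ge0$,
$$x^{(k)}=O\big(\delta^{\min(s-k,0)}\big)\quad\text{near each point of }J.$$
By Cauchy's estimates and radial integration, it suffices to check one $k>s$. Such functions are locally Hölder continuous of order $\min(s,1)$ on $\mathbb D\cup J$.

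Suppose that $F$ is Hölder continuous on $J$, of an order $\alpha\in(0,1)$ which we may take irrational. The classical estimates for Cauchy integrals [7, Ch. 5] give $p_j,\bar q_j\in\Lambda^\alpha(J)$. We call $p$ *smooth on $J$* if all $p_j$ belong to every $\Lambda^s(J)$. We call it *nowhere smooth* if it is smooth on no subarc. The same terms apply to $q$ through $\bar q$.

Given $s\in\{\alpha,2\alpha,\dots\}$ and an integer $N>s+2$, write $A\approx B$ if $A-B=O(\delta^{s+\alpha-N})$ near each point of the arc in question.

**Lemma 2.6.** *Let $x,x_\nu\in\Lambda^s(J)$ and $\bar y_\nu\in\Lambda^\alpha(J)$, for finitely many $\nu$.*

*(i) $(x_1x_2)^{(N)}\approx x_1x_2^{(N)}+x_2x_1^{(N)}$.*

*(ii) If $G\in L^1(\mathbb T)$ equals $\sum x_\nu y_\nu$ on $J$, then $(P_+G)^{(N)}\approx\sum y_\nu x_\nu^{(N)}$.*

*(iii) If $p_j\in\Lambda^s(J)$ and $x\in H^2$, then $T_jx\in\Lambda^s(J)$ and $(T_jx)^{(N)}\approx f_jx^{(N)}+xp_j^{(N)}$.*

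*Proof.* Part (i) follows from Leibniz's rule, because $\min(s,k)+\min(s,N-k)\ge s+\alpha$ for $0<k<N$.

For (ii) we prove slightly more. If $x_\nu\in\Lambda^\sigma(J)$ and $M>\sigma+\alpha$ is an integer, then
$$(P_+G)^{(M)}=\sum y_\nu x_\nu^{(M)}+O(\delta^{\sigma+\alpha-M}).\tag{7}$$
Fix $\zeta\in J$. Let $\chi$ be a smooth function on $\mathbb C$, equal to $1$ near $\zeta$ and supported in a small disk about $\zeta$. The functions $P_+((1-\chi)G)$ and $P_+(\chi x_\nu)-x_\nu$ extend holomorphically across $\zeta$, the latter by the Cauchy–Pompeiu formula. It therefore suffices to estimate, for one pair $x,y$ and for $z$ near $\zeta$,
$$\mathcal I(z)=\int_{\mathbb T}\chi(w)x(w)\,\big(y(w)-y(z)\big)\frac{\bar w^{M-1}\,d\bar w}{(1-z\bar w)^{M+1}}.$$
On the support of $\chi$, extend the boundary values of $x$ into $\mathbb D$ by
$$x^\sharp(w)=\sum_{k<M}\frac{x^{(k)}(w)}{k!}(\bar w^{-1}-w)^k.$$
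The derivative telescopes:
$$\frac{\partial x^\sharp}{\partial w}=\frac{x^{(M)}(w)}{(M-1)!}(\bar w^{-1}-w)^{M-1}=O(\delta^{\sigma-1}).$$
Apart from $\chi x^\sharp$, the integrand is antiholomorphic in $w$. Also $|y(w)-y(z)|\le C|1-z\bar w|^\alpha$. Stokes' theorem and the Forelli–Rudin estimate [17] give
$$|\mathcal I(z)|\le C+C\int_{\mathbb D}\frac{\delta(w)^{\sigma-1}\,dA(w)}{|1-z\bar w|^{M+1-\alpha}}=O\big(\delta(z)^{\sigma+\alpha-M}\big).$$
This proves (7).

For (iii), note that $R^{-1}x\in\Lambda^{s+1}(J)$ and $(Ru)^{(N)}=zu^{(N+1)}+(N+1)u^{(N)}$. Apply (7) with $\sigma=s+1$ and $M=N,N+1$. We get
$$\big(RP_+(q_jR^{-1}x)\big)^{(N)}\approx q_jx^{(N)}.$$
Now use (3) and (i). ∎

Let $\mathcal P$ be the polynomial ring over $\mathbb C$ in variables $Z_j$, $X_{j,k,m}$, $Y_{j,k,m}$, where $1\le j\le3$ and $k,m\ge0$. We evaluate its elements by
$$Z_j\mapsto f_j,\qquad X_{j,k,m}\mapsto T_j^kz^m,\qquad Y_{j,k,m}\mapsto\overline{T_{\bar f_j}^{\,k}z^m}.$$
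When $q$ is smooth on $J$, we adjoin three further variables $B_j$. They are evaluated as the antiholomorphic functions $-\bar z\,\partial q_j/\partial\bar z$, whose values on $J$ are $b_j=\dot q_j$.

By Lemma 2.6(iii) for $F$ and $\bar F$, every $\Phi\in\mathcal P$ evaluates to a continuous function on $\mathbb D\cup J$. Call $\Phi$ a *relation* on a subarc if this function vanishes there. If (1) holds, then $\sum_jZ_j^n$ and $\sum_jX_{j,n,m}$ are relations on $J$.

Define derivations $\partial_j$ of $\mathcal P$ by
$$\partial_jZ_j=1,\qquad\partial_jX_{j,k,m}=\sum_{l<k}Z_j^{k-1-l}X_{j,l,m},\tag{8}$$
and let $\partial_j$ vanish on all other variables. Define $\partial_j'$ in the same way with $Y$ in place of $X$.

**Lemma 2.7.** *Suppose that $p$ is nowhere smooth on $J$. There are a subarc $J'$ and $V\in\mathcal P^3$, whose evaluation $v$ vanishes nowhere on $J'$, with the following property. The derivation $D=\sum V_j\partial_j$ maps every relation on a subarc of $J'$ to a relation on that subarc.*

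*Proof.* Let $\Phi$ be a relation on a subarc $I$, and assume that $p_j\in\Lambda^s(I)$ for all $j$. By Lemma 2.6(iii) and induction on $k$, the function $T_j^kz^m$ lies in $\Lambda^s(I)$ and
$$(T_j^kz^m)^{(N)}\approx(\partial_jX_{j,k,m})(z)\,p_j^{(N)}.$$
Substitute $f_j=p_j+q_j$ in the evaluation of $\Phi$, and write it as $\sum x_\nu y_\nu$ with $x_\nu$ holomorphic and $y_\nu$ antiholomorphic. Lemma 2.6(ii) with $G=0$, followed by Lemma 2.6(i), gives
$$\sum_j(\partial_j\Phi)(z)\,p_j^{(N)}(z)\approx0.\tag{9}$$

Put $\nabla\Phi=(\partial_j\Phi)_j$. Suppose that three relations on $I$ have linearly independent gradients at a point of $I$. By continuity, the gradients are independent on a subarc $I'$, which does not depend on $s$. Then (9) shows that $p\in\Lambda^s(I')^3$ implies $p\in\Lambda^{s+\alpha}(I')^3$. Starting from $s=\alpha$, we find that $p$ is smooth on $I'$, a contradiction.

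Let $d$ be the largest number of relations on a common subarc whose gradients are independent at some point of it. We have shown that $d\le2$. Choose $d$ such relations, and a subarc $J'$ on which they hold and on which one $d\times d$ minor of their gradients has no zeros. Cramer's rule gives $V\in\mathcal P^3$ such that $v$ has no zeros on $J'$ and is annihilated by these gradients.

By maximality of $d$, the gradient of any relation on a subarc of $J'$ lies in their span at each point of that subarc. So it too annihilates $v$. ∎

**Lemma 2.8.** *Assume (1) and $q\not\equiv0$. Let $D$ be as in Lemma 2.7. Suppose that on some subarc of $J'$ the vector $F$ has no zeros and $v\parallel F$. Then $f_1,f_2,f_3$ are proportional.*

*Proof.* On this subarc $v$ is a nonzero multiple of $F$ at each point. So $E=\sum Z_j\partial_j$ also preserves relations there. Fix $m$ and put
$$\Psi_0=\sum_jZ_j^nX_{j,0,m},\qquad\Psi_k=\sum_jZ_j^{n-k}\big(X_{j,k,m}-Z_jX_{j,k-1,m}\big)\quad(1\le k\le n).$$
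By (8), $E$ annihilates the differences in parentheses, so $E\Psi_k=(n-k)\Psi_k$. The sum $\sum_k\Psi_k=\sum_jX_{j,n,m}$ is a relation. The eigenvalues $n-k$ are distinct, so every $\Psi_k$ is a relation. Taking partial sums, we get for $\zeta$ in the subarc
$$\sum_jf_j(\zeta)^{n-k}\,(T_j^kz^m)(\zeta)=0,\qquad0\le k\le n,\quad m\ge0.\tag{10}$$

By (2),
$$(m+1)\bar\zeta^m(T_jz^m)(\zeta)=(m+1)p_j(\zeta)+\sum_{l=1}^m(m+1-l)\hat f_j(-l)\bar\zeta^l.$$
Use this in (10) with $k=1$ and take second differences in $m$, with the value $0$ at $m=-1$. We obtain
$$\sum_j\hat f_j(-m)f_j(\zeta)^{n-1}=0,\qquad m\ge1.$$
Since $q\not\equiv0$, one of these equations is nontrivial. The projective Fermat curve is irreducible of degree $n$, so it meets a curve of degree $n-1$ in finitely many points. By continuity, $F\parallel c$ on the subarc for a fixed $c\ne0$ with $\sum c_j^n=0$.

An $H^2$ function that vanishes on an arc is zero. Hence (10) gives the operator identities
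$$\sum_jc_j^{n-1}T_j=0,\qquad\sum_jc_j^{n-2}T_j^2=0.$$
If no $c_j$ is zero, Lemma 2.3 gives $(T_1/c_1-T_3/c_3)^2=0$. By Lemmas 2.2 and 2.3, all $T_j/c_j$ are then equal.

If, say, $c_3=0$, the first identity gives $T_2=(c_2/c_1)T_1$. Then $T_3^n=0$ by (1), so $f_3=0$. ∎

### 2.4. Proof of Theorem 2.1

For analytic, co-analytic or proportional triples, the operator equation is equivalent to the pointwise one. In the last case this uses the fact that a nonzero $T_u$ with $u\in h^\infty$ is not nilpotent.

It remains to assume (1), with $p$ and $q$ both nonconstant, and to prove proportionality. Shrink the arc $J$ so that each $f_j$ is identically zero or nowhere zero on $J$, and each of $p,q$ is smooth or nowhere smooth on $J$.

*Case 1: $p$ and $q$ are smooth.* By Lemma 2.4, equations (4) hold with $a=\dot p$ and $b=\dot q$. By boundary uniqueness in $H^2$, neither $a$ nor $b$ vanishes on a subarc. So Lemma 2.5 places $F,a,b$ in a fixed line on some subarc. If a linear form $\ell$ annihilates this line, then $\ell(p)$ and $\ell(q)$ are constant on the subarc, hence on $\mathbb D$. Their sum vanishes on the subarc. Thus $\ell(F)\equiv0$, as required.

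In the remaining cases we may assume, by taking adjoints, that $p$ is nowhere smooth. Then $F\ne0$ on $J$, since otherwise $p$ would extend holomorphically across $J$. Take $D$ and $v$ from Lemma 2.7, and replace $J$ by $J'$.

Suppose that some $f_j$, say $f_3$, vanishes on $J$. Then $Z_3$ and $Z_2-\omega Z_1$ are relations for a constant $\omega$. Applying $D$ gives $v\parallel F$, and Lemma 2.8 finishes the proof. So assume that no $f_j$ vanishes. Applying $D$ to $\sum Z_j^n$ gives $\sum f_j^{n-1}v_j=0$.

*Case 2: $q$ is also nowhere smooth.* Apply Lemma 2.7 to $\bar F$ and conjugate. On a smaller arc we obtain a second derivation $D'=\sum W_j\partial_j'$ that preserves relations. The evaluation $w$ of $W$ has no zeros and satisfies $\sum f_j^{n-1}w_j=0$.

Let $d_j$ be the evaluation of $D'V_j$. Applying $D'D$ to $\sum Z_j^n$ gives
$$n\sum_jd_jf_j^{n-1}+n(n-1)\sum_jf_j^{n-2}v_jw_j=0.$$
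Since $D'$ annihilates the $X$ variables, applying $D'D$ to $\sum_jX_{j,n,m}$ gives
$$\sum_jd_j\sum_{l=0}^{n-1}f_j^{n-1-l}\,T_j^lz^m+\sum_jv_jw_j\sum_{l=0}^{n-2}(n-1-l)f_j^{n-2-l}\,T_j^lz^m=0.$$
Multiply by $\bar z^m$ and let $m\to\infty$. By Lemma 2.2,
$$n\sum_jd_jf_j^{n-1}+\binom n2\sum_jf_j^{n-2}v_jw_j=0.$$
Subtracting, we find $\sum f_j^{n-2}v_jw_j=0$. By Lemma 2.3, either $v\parallel F$ or $w\parallel F$ on a subarc. Apply Lemma 2.8 to $F$ or to $\bar F$, respectively.

*Case 3: $q$ is smooth.* We first show that
$$\sum_jf_j^{n-1}b_j=0\quad\text{on }J.\tag{11}$$
For $u\in H^2$, formula (3) gives on $J$
$$T_ju-f_ju=b_jR^{-1}u-RP_-(q_jR^{-1}u).$$
Put $U_{j,l,m}=(m+1)R^{-1}T_j^lz^m=\widetilde T_j^{\,l}z^m$. Telescoping $\sum_j(T_j^n-f_j^n)z^m=0$ yields
$$\sum_j\sum_{l=0}^{n-1}f_j^{n-1-l}\,\bar z^m\big(b_jU_{j,l,m}-RP_-(q_jU_{j,l,m})\big)=0\quad\text{on }J.\tag{12}$$
By Lemma 2.2, $\bar z^mU_{j,l,m}\to f_j^l$ in $L^2$. In particular $U_{j,l,m}\to0$ weakly.

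For $\chi\in C_c^\infty(J)$, the map $U\mapsto\chi RP_-(q_jU)$ is compact from $H^2$ to $L^2$. To see this, write $q_j=\chi_1q_j+(1-\chi_1)q_j$, where $\chi_1\in C_c^\infty(J)$ equals $1$ near the support of $\chi$. The first part has rapidly decreasing Fourier coefficients and gives a Hilbert–Schmidt operator. The second gives an integral operator with a square integrable kernel. Letting $m\to\infty$ in (12) now proves (11).

Thus $\sum Z_j^{n-1}B_j$ is a relation, and applying $D$ gives $\sum f_j^{n-2}v_jb_j=0$. As $q$ is nonconstant, we may shrink $J$ so that $b$ has no zeros. By Lemma 2.3, either $v\parallel F$ or $b\parallel F$ on a subarc. In the second case the polynomials $B_jZ_k-B_kZ_j$ are relations there, and applying $D$ gives $v\parallel b\parallel F$. In both cases Lemma 2.8 applies. ∎

**Corollary 2.9.** *Under the hypotheses of Theorem 2.1, the operators in any solution commute. If the symbols are real-valued, they are proportional.*

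*Proof.* Each of the three families in Theorem 2.1 consists of commuting operators. A real-valued analytic or co-analytic function is constant. ∎

Commuting pairs with harmonic symbols were classified by Axler and Čučković [2]. Here commutativity is a consequence of the equation.

## 3. Toeplitz operator with polynomial symbol

Without harmonicity, noncommuting solutions appear. For $n\ge3$, the next theorem finds the least degree in $\bar z$ at which this happens.

**Theorem 3.1.** *(a) Let $n\ge3$, and let $f,g,h$ be polynomials in $z,\bar z$ of degree at most one in $\bar z$. If $T_f^n+T_g^n=T_h^n$, then $f,g,h$ are proportional.*

*(b) For every $n\ge2$, the symbols*
$$f=2z\big(2-n+(n-1)|z|^2\big),\qquad g=z\big(1-n+(n+1)|z|^4\big),\qquad h=2^{1/n}z\big(2-n+n|z|^4\big)$$
*satisfy $T_f^n+T_g^n=T_h^n$, and no two of the three operators commute.*

*Proof.* (a) Normalize the equation as in (1), and write $f_j=\phi_j+\bar z\psi_j$ with analytic polynomials $\phi_j,\psi_j$. Then $T_{f_j}=T_{\phi_j}+T_{\bar z}T_{\psi_j}$. By Lemma 2.4, this operator has the expansion
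$$f_j-\bar zK\psi_j=\bar z\,(f_j-Ka_j)\,z,\qquad a_j=\bar z\psi_j.$$
So (4) holds with $b=\dot F-a$.

On $\mathbb T$ the functions $zf_j$ are polynomials in $z$ whose $n$th powers sum to zero. By Theorem 1.1, $F|_{\mathbb T}$ takes values in a fixed line. If $a=0$ or $b=0$ on a subarc, then $a$ lies in the same line there. Hence every alternative of Lemma 2.5 places $F$ and $a$ in a common line on a subarc. The polynomial vectors $\psi=za$ and $\phi=F-a$ then lie in that line identically.

(b) We have $T_{z|z|^{2k}}z^m=\frac{m+2}{m+2+k}z^{m+1}$. So $T_f$, $T_g$ and $2^{-1/n}T_h$ are weighted shifts. With $y=m+3$, their weights are
$$w_1(y)=\frac{2(y+1-n)}{y},\qquad w_2(y)=\frac{2(y-n)}{y+1},\qquad w_3(y)=\frac{2(y+1-n)}{y+1}.$$
Their $n$th powers send $z^m$ to $\Pi_j(y)z^{m+n}$, where $\Pi_j(y)=\prod_{k=0}^{n-1}w_j(y+k)$. As rational functions, the quotients telescope:
$$\frac{\Pi_1(y)}{\Pi_3(y)}=\frac{y+n}{y},\qquad\frac{\Pi_2(y)}{\Pi_3(y)}=\frac{y-n}{y}.$$
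Hence $\Pi_1+\Pi_2=2\Pi_3$. None of these functions has a pole at any $y\ge3$, so the operator equation holds.

If two of the shifts commuted, the ratio of their weights would be a rational function of period one, hence constant. None of the three ratios is constant. ∎

After clearing denominators, the factorial powers in (b) have common factors. So they fall outside the coprime setting of [10].

## 4. Little Hankel operator

For little Hankel operators the classical pattern is reversed, and the exponent two is the rigid one. The matrices in the proof are variants of the Fibonacci matrix studied by Frejman [9].

**Theorem 4.1.** *Let $n\ge2$. The equation $S_\phi^n+S_\psi^n=S_\chi^n$ has a solution in nonproportional little Hankel operators with bounded symbols if and only if $n\ge3$.*

*Proof.* Normalize the equation to $\sum_{j=1}^3S_{\phi_j}^n=0$. In the orthonormal basis $\sqrt{k+1}\,z^k$, the operator $S_{\phi_j}$ has entries
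$$\sqrt{(k+1)(m+1)}\;\mu_j(k+m),\qquad\mu_j(l)=\int_{\mathbb D}\phi_j(w)w^l\,dA(w).$$

Let $n=2$. The equation says that the absolutely convergent sums
$$G(k,m)=\sum_j\sum_{l\ge0}(l+1)\mu_j(k+l)\mu_j(l+m)$$
all vanish. Therefore
$$\sum_j\mu_j(k)\mu_j(m)=G(k,m)-2G(k+1,m+1)+G(k+2,m+2)=0.$$
So the vectors $\mu(k)$ span a totally isotropic subspace for the standard bilinear form on $\mathbb C^3$. Such a subspace has dimension at most one, and the operators are proportional.

Let $n\ge3$. The operator with symbol $t+\sqrt2\,\bar z$ has matrix $M_t\oplus0$, where
$$M_t=\begin{pmatrix}t&1\\1&0\end{pmatrix},\qquad M_t^{-1}=\begin{pmatrix}0&1\\1&-t\end{pmatrix}.$$
Put $t_j=2i\cos\frac{j\pi}{n+1}$ for $j=1,2,3$. These numbers are distinct. Since $j\le n$, the matrix $M_{t_j}$ has the two distinct eigenvalues $ie^{\pm ij\pi/(n+1)}$. Hence
$$M_{t_j}^n=i^{n+1}(-1)^jM_{t_j}^{-1}.$$
Choose $\gamma_j$ with $\gamma_j^n=(-1)^j(t_{j+1}-t_{j+2})$, where the indices of $t$ are read modulo $3$. Since $M_t^{-1}$ is affine in $t$, we get $\sum_j(\gamma_jM_{t_j})^n=0$. No two of these three matrices are proportional. ∎

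## 5. Conclusion

For bounded harmonic symbols that are Hölder continuous on a common arc, every Fermat triple of Toeplitz operators commutes and comes from a Fermat triple of functions. Polynomial symbols of degree two in $\bar z$ give noncommuting solutions for every $n\ge2$, and little Hankel operators give nonproportional solutions for every $n\ge3$.

The Hölder hypothesis in Theorem 2.1 supplies the gain $\delta^\alpha$ in Lemma 2.6. We do not know whether it can be removed when $n\ge3$.
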